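# An Analysis of the Causal Direction Leaked by Random Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw the mechanisms of a categorical causal model independently at random, and reveal only the joint distribution. Simulations by Chalupka et al. (2016) and Le Priol et al. (2021) show that the causal direction can then be guessed, with an error that has been described as exponentially small in the number $K$ of categories. We determine this error and find that it is superexponential. For uniformly drawn mechanisms, the Bayes error is asymptotic to $e^{-1/4}(8\pi)^{-1/2}\,(8\pi/(e^2K))^{K/2}$. For any Markov equivalence class and any regular law of i.i.d. logits, it equals $((\kappa+o(1))/K)^{K^r/2}$. The integer $r$ is read off the graph, and $\kappa$ depends only on the maximum and the Fisher information of the logit density. Finally, we show that parameter distance, the usual proxy for adaptation speed, needs no intervention under these priors. Choosing the cause-effect model whose optimum is closer to zero has error $K^{-K/2}e^{O(K)}$, the best possible order.

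## 1 INTRODUCTION

The models $X\to Y$ and $X\leftarrow Y$ describe the same distributions on two categorical variables. This makes categorical pairs a natural test bed for methods that learn from interventions. Bengio et al. (2019) proposed to select the model that adapts faster after an intervention. Le Priol et al. (2021) analyzed this criterion through the distance from initialization to optimum in logit space.

Experiments on such criteria require a prior from which to draw the mechanisms. Both papers use the *dense prior*, under which every probability vector is uniform on the simplex. Following Chalupka et al. (2016), Le Priol et al. observe that this prior already reveals the direction. They estimate the Bayes error by simulation for $K\le 14$ and describe its decay as exponential. To our knowledge no rate has been proved, for this prior or for other ways of drawing logits. We therefore ask:

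*How often does a random causal model hide its graph, and can parameter distance find the direction before any intervention?*

**Contributions.** We answer both parts as $K\to\infty$.

- For the dense prior, we compute the Bayes error up to a factor $1+o(1)$. The formula agrees with the published simulations.
- For every equivalence class and every regular logit law, we give matching upper and lower bounds, with the exact exponent and base.
- From a zero initialization, the anticausal model's squared distance to its optimum is asymptotically twice that of the causal model. Comparing the two distances achieves the optimal order of error.

## 2 RELATED WORK

The closest work is that of Chalupka et al. (2016). They derive the likelihood ratio classifier for the dense prior and write its error as an integral, which they report being unable to evaluate. Le Priol et al. (2021) reduce the classifier to a comparison of the two marginals and extend the simulations. Dhir et al. (2024) express the error of Bayesian causal model selection as a total variation distance and estimate it by sampling. We evaluate this error asymptotically. At the other extreme, the likelihood-equivalent priors of Heckerman et al. (1995) leak nothing.

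Other random models are also known to reveal their direction with high probability. Examples include low-entropy noise (Compton et al., 2020) and randomly oriented linear maps (Janzing et al., 2010). Reisach et al. (2021) show that such effects can distort benchmarks, and Schwabe et al. (2025) measure their influence on gradient-based methods for categorical pairs. Comparing norms of log-conditionals goes back to Sun et al. (2008). Tamim (2026) compares training times for additive noise models.

Our proofs borrow several ideas. Gaussian integrals with a fourth-order correction appear in the study of tables with given margins (Canfield and McKay, 2009; Barvinok and Hartigan, 2012). Our scaling and level-set arguments are standard for log-concave measures (Klartag and Milman, 2005). One-step estimators and local asymptotic normality are due to Le Cam (see van der Vaart, 1998).

## 3 BACKGROUND

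**Priors.** All variables take values in $\{1,\dots,K\}$. Fix a density $f$ on $\mathbb R$. Given a DAG $G$, draw $K$ logits for each node and each configuration of its parents, all i.i.d. from $f$, and apply the softmax. Let $\pi_G$ be the law of the resulting joint distribution $P$. For two variables we write $\pi_\to$ and $\pi_\leftarrow$.

We call $f=e^{-U}$ *regular* if $U\in C^2(\mathbb R)$ and, for $\xi\sim f$ and some $c>0$,
$$\mathbb E\,e^{c(\xi_+^2+\xi_-)}<\infty,\qquad J:=\mathbb E\,U'(\xi)^2<\infty,\qquad \mathbb E\sup_{|t|\le1}|U''(\xi+t)|<\infty .$$
Here $\xi_\pm$ are the positive and negative parts of $\xi$, and $J$ is the Fisher information. Both $f'$ and $f''$ are then integrable. Hence $f$ attains a maximum $M$, and $\mathbb E U'(\xi)=0$, $\mathbb E U''(\xi)=J$.

Gaussian logits are regular. So are the log-gamma logits that produce $\mathrm{Dir}(\lambda\mathbf 1_K)$ for fixed $\lambda$. The dense prior is the case $U(t)=e^t-t$, with $M=1/e$ and $J=1$.

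**Bayes error.** Let $\mathcal G$ be a Markov equivalence class. Draw $G$ uniformly from $\mathcal G$, and then $P\sim\pi_G$. The Bayes error $\varepsilon_K(\mathcal G)$ is the smallest error probability of a rule that guesses $G$ from $P$. For two variables it is
$$\varepsilon_K=\tfrac12\int\min(\pi_\to,\pi_\leftarrow).$$

**Scores.** As in Le Priol et al. (2021), a score vector is a vector of log-probabilities minus its mean. The two models have parameters $\theta_\to=(s_X,s_{Y|X})$ and $\theta_\leftarrow=(s_Y,s_{X|Y})$. The average conditional scores are
$$m(y)=\tfrac1K\sum_x s_{y|x},\qquad n(x)=\tfrac1K\sum_y s_{x|y}.$$

**Conventions.** Limits are taken as $K\to\infty$, with $f$ and $\mathcal G$ fixed. Vector norms are Euclidean. The positive constants $c,C$ do not depend on $K$ and may change from line to line.

## 4 A TESTING PERSPECTIVE

We first give the intuition for the rate. The vectors $n$ and $m$ are the centered row and column means of the table $\log P$. Under $X\to Y$, each entry of $m$ averages $K$ independent logits, so it has size $K^{-1/2}$. Each entry of $n$ contains one logit of the cause, so it has size 1.

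The two directions can be confused only if all $K$ logits of the cause fall in windows of width about $K^{-1/2}$. This has probability about $K^{-K/2}$. The windows are most likely to be hit near the mode of $f$, which brings in $M$. Their width is the precision with which a common shift of $K$ logits can be estimated, which brings in $J$.

## 5 THE DENSE PRIOR

For the dense prior we obtain the full asymptotic. The proof is in Appendix A.

**Theorem 1.** *Under the dense prior,*
$$\varepsilon_K=(1+o(1))\,\frac{e^{-1/4}}{\sqrt{8\pi}}\left(\frac{8\pi}{e^2K}\right)^{K/2}.$$

The table compares this formula with the estimates of Le Priol et al. (2021, Table 1), each based on $10^6$ draws. No parameter is fitted.

| $K$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|---|---|
| Simulation | .4 | .1 | .03 | .005 | .0007 | 7e-5 | 4e-6 |
| Theorem 1 | .26 | .11 | .028 | .0051 | .00071 | 8.1e-5 | 7.8e-6 |

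The last simulated entry rests on about four errors. At $K=20$, the size used in their adaptation experiments, the formula gives $3\times10^{-9}$.

## 6 GENERAL PRIORS AND GRAPHS

An edge is *reversible* if its direction varies within $\mathcal G$. A *component* $\tau$ is a connected component of the graph of reversible edges, with at least two nodes. An edge $X\to Y$ is *covered* if $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$. The members of $\mathcal G$ share their skeleton and v-structures. We use two further classical facts.

- **(G1)** All nodes of a component $\tau$ have the same set $\mathrm{pa}(\tau)$ of parents outside $\tau$, and this set is the same in every $G\in\mathcal G$. Each $G$ induces on $\tau$ a connected DAG without v-structures, which therefore has a single source (Andersson et al., 1997).
- **(G2)** Reversing a covered edge preserves the class. If $G\ne G'$ are in $\mathcal G$, some covered edge of $G$ is reversed in $G'$ (Chickering, 1995).

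**Theorem 2.** *Let $f$ be regular and let $\mathcal G$ have at least two members. Then*
$$\varepsilon_K(\mathcal G)=\left(\frac{\kappa+o(1)}{K}\right)^{K^r/2},\qquad\text{where}\quad \kappa=\frac{8\pi M^2}{J},\quad r=1+\min_\tau|\mathrm{pa}(\tau)| .$$

Appendix B proves the lower bound and Appendix C the upper bound. Neither uses Theorem 1.

**Role of the prior.** The dense prior has $\kappa=8\pi/e^2$, in agreement with Theorem 1. Gaussian logits have $\kappa=4$ whatever their variance. Since $2M\le\int|f'|\le\sqrt J$, every regular law has $\kappa\le2\pi$. Thus no fixed regular law hides the direction. The sparse prior of Le Priol et al. (2021) does hide it, but its conditionals use a logit law that depends on $K$ and differs from that of the cause.

**Role of the graph.** Every class without v-structures, including chains and complete graphs, has $r=1$. Each outside parent of a component multiplies that component's exponent by $K$. For example, take an edge between $X$ and $Y$, and add two nonadjacent parents common to both. Then $r=3$.

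## 7 DISTANCE BEFORE INTERVENTION

Initialize both cause-effect models with zero logits and let them learn $P$ itself. Their squared distances to the nearest optimum are
$$\delta_{\rm causal}=\|\theta_\to\|^2,\qquad \delta_{\rm anticausal}=\|\theta_\leftarrow\|^2 .$$
These are the quantities that enter the SGD bound of Le Priol et al. (2021). The next result is proved in Appendix D.

**Theorem 3.** *Let $f$ be regular and $P\sim\pi_\to$. Then $\delta_{\rm anticausal}/\delta_{\rm causal}\to2$ in probability. Moreover, for large $K$,*
$$(c/K)^{K/2}\le\mathbb P(\delta_{\rm anticausal}\le\delta_{\rm causal})\le(C/K)^{K/2}.$$

The rule that prefers the smaller norm uses neither an intervention nor knowledge of $f$. Even so, the logarithm of its error is asymptotic to that of the Bayes error.

## Conclusion

Random categorical mechanisms reveal their graph with a superexponentially small error, governed by one constant of the prior and one integer of the graph. For pairs, parameter distance detects this asymmetry at the optimal order. A smaller distance for the causal model on such synthetic data therefore need not reflect any use of interventions.

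Our results assume that $P$ is known exactly, and Theorem 3 concerns the distance proxy rather than SGD trajectories. Sharp rates from finitely many samples remain to be found.

## A DENSE PRIOR ANALYSIS

We write the Bayes error as an expectation under a symmetric law, and evaluate it with three lemmas. Auxiliary notation is local to each appendix. A bar denotes the mean of a vector.

### A.1 A Symmetric Law

Let $p_i$ and $q_j$ be the row and column sums of $P$. Let $dP$ be Lebesgue measure on $K^2-1$ of its entries. Each of the $K+1$ uniform probability vectors has density $\Gamma(K)$, and the map from these vectors to $P$ has Jacobian $\prod_ip_i^{K-1}$. Hence
$$\pi_\to(P)=\Gamma(K)^{K+1}\prod_ip_i^{1-K},\qquad \pi_\leftarrow(P)=\Gamma(K)^{K+1}\prod_jq_j^{1-K}.$$
Define
$$S_X=-\sum_i\log(Kp_i),\qquad S_Y=-\sum_j\log(Kq_j),\qquad \Lambda=\tfrac K2(S_X-S_Y),$$
$$I(\beta)=\int\prod_ip_i^{-K\beta}\prod_jq_j^{-K(1-\beta)}\,dP .$$
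Both $S_X$ and $S_Y$ are nonnegative. Let $\pi_*$ have density proportional to $\prod_i(p_iq_i)^{-K/2}$. Since $K\min(S_X,S_Y)=\frac K2(S_X+S_Y)-|\Lambda|$,
$$\varepsilon_K=\tfrac12\,\Gamma(K)^{K+1}K^{-K}\,I(\tfrac12)\;\mathbb E_*\!\left[e^{-|\Lambda|-\min(S_X,S_Y)}\right].\tag{1}$$

### A.2 The Normalizing Integral

**Lemma 1.** *Fix $\theta\in\mathbb R$, and let $\beta=\frac12+\theta/\sqrt K$ and $w=\beta(1-\beta)$. Then*
$$I(\beta)\sim e^{2/3}(8\pi)^{-1/2}\,K\,(e/K)^{K^2}\,w^{-K/2}.$$

*Proof.* **Change of variables.** Put $\beta'=1-\beta$. The identity $\Gamma(a)p^{-a}=\int_{\mathbb R} e^{au-pe^u}du$ gives
$$[\Gamma(K\beta)\Gamma(K\beta')]^KI(\beta)=\int\exp\sum_{i,j}\left[\beta u_i+\beta'v_j-(e^{u_i}+e^{v_j})P_{ij}\right]du\,dv\,dP.\tag{2}$$
Replace $u_i$ by $u_i+t+\log\beta$ and $v_j$ by $v_j+t+\log\beta'$, where now $v_K=0$ and $t$ is a new variable. Set $Z=e^tP$, so that $dZ=e^{tK^2}dt\,dP$. Integrating over $Z\in\mathbb R_+^{K\times K}$ turns (2) into
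$$(\beta^\beta\beta'^{\beta'})^{K^2}\int_{\mathbb R^{2K-1}}e^{-H},\qquad H=\sum_{i,j}\phi(u_i-v_j),\quad \phi(t)=\log(\beta e^{\beta't}+\beta'e^{-\beta t}).$$
The function $\phi$ is the cumulant generating function of a centered Bernoulli variable. It is convex, it satisfies $\phi(t)\ge c\min(t^2,|t|)$, and $\phi''$ and $\phi'''$ are bounded. Also
$$\phi(t)=\tfrac w2t^2+\tfrac{w(1-2\beta)}6t^3+\tfrac{w(1-6w)}{24}t^4+O(|t|^5).\tag{3}$$

**Concentration.** Let $\mu\propto e^{-H}$, viewed as a law on $(u,v)$ modulo common shifts. By convexity $H(u/2,v/2)\le H(u,v)/2$, so rescaling gives
$$\mathbb E_\mu e^{H/2}\le4^K.\tag{4}$$
Some index $i$ has $\sum_j\phi(u_i-v_j)\le H/K$, and likewise for some $j$. The lower bound on $\phi$ then gives
$$\|u-\bar u\|+\|v-\bar v\|\le C(1+H/K).\tag{5}$$
By (4), the right side is at most a constant $C_0$ with probability at least $1-e^{-K}$.

Condition on any $v$ with $\|v-\bar v\|\le C_0$. The variables $a_i=\sqrt K(u_i-\bar v)$ are then i.i.d., with density proportional to
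$$\exp\left[-K\phi(a/\sqrt K)-\omega(a/\sqrt K)\right],\qquad \omega(t)=\sum_j\left[\phi(t+\bar v-v_j)-\phi(t)\right].$$
The first-order Taylor terms in $\omega$ and $\omega'$ cancel, so $|\omega|,|\omega'|\le C$. Uniformly in such $v$, this density therefore converges to that of $\mathcal N(0,4)$ and is bounded by $C\exp[-c\min(a^2,\sqrt K|a|)]$.

Fix $\eta>0$. By Chebyshev's inequality and a union bound, the following holds with probability $1-O(1/K)$:
$$\max_i|a_i|\le\log K,\ \text{ and the first four empirical moments of }(a_i)\text{ are within }\eta\text{ of }0,4,0,48.\tag{6}$$
The same is true of $b_j=\sqrt K(v_j-\bar u)$.

**Evaluation.** We have $\sqrt K(u_i-v_j)=a_i-b_j-\bar a$. By (6), the third and fourth empirical moments of these $K^2$ numbers tend in probability to $0$ and $192$. Let $H_0=\frac w2\sum_{i,j}(u_i-v_j)^2$. In (3), the cubic coefficient is $O(K^{-1/2})$ and the quartic coefficient tends to $-1/192$. The remainders sum to $O(K^{-1/2}\log^5K)$. Thus $H-H_0\to-1$ in $\mu$-probability.

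The proof of (6) also applies with $wt^2/2$ in place of $\phi$. So $H-H_0\to-1$ in probability under the Gaussian law proportional to $e^{-H_0}$ as well. Comparing the two integrals on an event that is likely under both laws gives
$$\int e^{-H}\sim e\int e^{-H_0}=e\,(2\pi/w)^{K-1/2}K^{1-K}.$$
The last step uses the matrix-tree theorem, since the complete bipartite graph on $K+K$ vertices has $K^{2K-2}$ spanning trees. Finally, Stirling's series gives
$$[\Gamma(K\beta)\Gamma(K\beta')]^K\sim e^{1/3}\left(\frac{2\pi}{K\sqrt w}\right)^K\left(\frac Ke\,\beta^\beta\beta'^{\beta'}\right)^{K^2}.$$
Dividing proves the lemma. ∎

### A.3 The Marginals

**Lemma 2.** *For fixed $\eta,t>0$, we have $\mathbb E_*e^{t\|s_X\|}=O(1)$ and $\pi_*(|S_X-1|>\eta)=O(1/K)$. The same holds for $Y$.*

*Proof.* Take $\beta=1/2$ and normalize the integrand of (2) to a joint law of $(P,u,v)$. Then $P\sim\pi_*$, and $(u,v)$ modulo shifts has law $\mu$. Given $P$, the variables $p_ie^{u_i}$ are i.i.d. Gamma$(K/2)$. Hence
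$$u-\bar u=-s_X+(g-\bar g),$$
where the $g_i$ are i.i.d. log-gamma variables independent of $P$. They have variance $2/K+O(K^{-2})$ and fourth central moment $O(K^{-2})$.

In particular $s_X=-\mathbb E[u-\bar u\mid P]$. Jensen's inequality, (5) and (4) give the first claim.

By Markov's and Chebyshev's inequalities, with probability $1-O(1/K)$,
$$\big|\|g-\bar g\|^2-2\big|\le\eta,\qquad \max_i|g_i-\bar g|\le\eta,\qquad |\langle s_X,g\rangle|\le\eta.$$
The last bound uses $\mathbb E_*\|s_X\|^2=O(1)$. On the event (6) we also have $\|u-\bar u\|^2=4+O(\eta)$ and $\max_i|u_i-\bar u|=o(1)$. It follows that $\|s_X\|^2=2+O(\eta)$ and that every entry of $s_X$ is $O(\eta)$. Therefore
$$S_X=K\log\Big(\tfrac1K\sum_ie^{s_X(i)}\Big)=1+O(\eta).$$
Since $\eta$ is arbitrary, the second claim follows. ∎

### A.4 A Local Limit

**Lemma 3.** $\mathbb E_*e^{-|\Lambda|}\sim2/\sqrt{2\pi K}$.

*Proof.* By Lemma 1, for every $\theta$,
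$$\mathbb E_*e^{2\theta\Lambda/\sqrt K}=I(\beta)/I(\tfrac12)\sim(1-4\theta^2/K)^{-K/2}\to e^{2\theta^2}.$$
Thus $\Lambda/\sqrt K$ converges in law to $\mathcal N(0,1)$.

Let $E_1,E_2$ be independent standard exponentials, and let $h$ be the density of $\Lambda+E_1-E_2$. Then $h(0)=\frac12\mathbb E_*e^{-|\Lambda|}$. It suffices to show that $h$ is $O(1/K)$-Lipschitz. In that case the densities $\sqrt K\,h(\sqrt K\,\cdot)$ are uniformly Lipschitz, so their weak convergence implies pointwise convergence.

**Conditional independence.** By Sinkhorn (1964), a positive table can be written uniquely as $P_{ij}\propto Q_{ij}e^{x_i+y_j}$, with $Q$ doubly stochastic and $x,y$ of mean zero. The matrix $Q$ labels the coset of $\log P$ modulo row and column functions.

In the coordinates $\log P$ modulo constants, $\pi_*$ has density proportional to $\prod_{i,j}P_{ij}\prod_i(p_iq_i)^{-K/2}$. This expression is unchanged by rescaling $P$. So given $Q$, the vectors $x$ and $y$ are independent, with densities proportional to $e^{-A(x)}$ and $e^{-B(y)}$, where
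$$A(x)=\frac K2\sum_j\log\sum_iQ_{ij}e^{x_i},\qquad B(y)=\frac K2\sum_i\log\sum_jQ_{ij}e^{y_j}.$$
Moreover $\Lambda=A(x)-B(y)$.

**Log-concavity.** Given $Q$, the density of $A+E_1$ at $t$ is proportional to $e^{-t}\,\mathrm{vol}\{A\le t\}$. Since $A$ is convex, this density is log-concave by the Brunn–Minkowski inequality. A log-concave density with variance $V$ is at most $V^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5), so its total variation is at most $2V^{-1/2}$. The same applies to $B+E_2$.

The Lipschitz constant of a convolution is at most the supremum of one factor times the total variation of the other. Averaging over $Q$ gives
$$\mathrm{Lip}(h)\le\mathbb E_*\left[\frac1{\mathrm{Var}(A\mid Q)}+\frac1{\mathrm{Var}(B\mid Q)}\right].\tag{7}$$

**Variance.** Condition on $(Q,y)$, which leaves the law of $x$ given $Q$ unchanged. Then $s_X$ equals $x$ plus a fixed vector. Put $R=\langle s_X,\nabla A\rangle-(K-1)$. Integration by parts on the mean-zero subspace gives $\mathbb E[gR]=\mathbb E\langle s_X,\nabla g\rangle$ for $g=1,A,R$. There are no boundary terms, because $A$ grows linearly and has bounded derivatives. The three choices yield
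$$\mathbb ER=0,\qquad\mathbb E[AR]=K-1,\qquad\mathbb ER^2=K-1+\mathbb E\big[s_X^\top\nabla^2A\,s_X\big].$$
By Cauchy–Schwarz, $1/\mathrm{Var}(A\mid Q)\le\mathbb ER^2/(K-1)^2$. Also
$$s_X^\top\nabla^2A\,s_X\le\frac K2\sum_{i,j}\frac{P_{ij}}{q_j}s_X(i)^2\le\frac K2\,e^{2\|s_X\|+2\|s_Y\|}\|s_X\|^2 .$$
By Lemma 2, the last expression has $\pi_*$-expectation $O(K)$. The same argument applies to $B$, so (7) is $O(1/K)$. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, the expectation in (1) is asymptotic to $2e^{-1}/\sqrt{2\pi K}$. Stirling's series gives
$$\Gamma(K)^{K+1}\sim e^{1/12}(2\pi/K)^{(K+1)/2}(K/e)^{K^2+K}.$$
Insert these two estimates into (1), together with Lemma 1 at $w=1/4$. The constant is $e^{1/12+2/3-1}(8\pi)^{-1/2}$, and the remaining factor is $(8\pi/(e^2K))^{K/2}$. ∎

## B LOWER BOUND

We reduce to independent cause-effect tables, and then compare both priors with a law that is invariant under transposition.

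### B.1 Reduction to Two Variables

Choose a component $\tau$ attaining the minimum in $r$, and any $G\in\mathcal G$. Let $X,Y$ be the first two nodes of $\tau$ in a topological order. By (G1), $X\to Y$ is covered and $\mathrm{pa}(X)=\mathrm{pa}(\tau)$. Let $G'$ be obtained by reversing this edge.

The $K^{r-1}$ tables $P(X,Y\mid\mathrm{pa}(\tau))$ are i.i.d., with law $\pi_\to$ under $G$ and law $\pi_\leftarrow$ under $G'$. The other mechanisms are independent of these tables and have the same law under both graphs. Writing $\Pi=\pi^{\otimes K^{r-1}}$, we get
$$|\mathcal G|\,\varepsilon_K(\mathcal G)\ge\int\min(\Pi_\to,\Pi_\leftarrow).\tag{8}$$

We pass to unnormalized log-tables. Let $t_0$ be a mode of $f$. For $t\in\mathbb R^K$, set
$$F(t)=\prod_kf(t_k),\qquad\rho(t)=\int F(t-z\mathbf 1)\,dz,\qquad\alpha(t)=\log\frac{\sum_ke^{t_k}}{K\,\mathbb Ee^\xi}.$$
Given cause logits $\zeta_i$ and rows of conditional logits $\xi_i$, define $T_{ij}=\xi_{ij}-\alpha(\xi_i)+\zeta_i-t_0$. The softmax of $T$ is $P$. Since $\alpha(T_i)=\zeta_i-t_0$, the table $T$ has density
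$$\prod_i f(t_0+\alpha(T_i))\,\rho(T_i).$$
For the rest of this appendix, $\pi_\to$ denotes this density and $\pi_\leftarrow$ the density of $T^\top$. Applying a common map can only increase the overlap of two laws, so (8) remains valid.

We use the following consequence of Markov's inequality. Let $L$ be the likelihood ratio of one law to an equivalent law, and let $L_S$ be the likelihood ratio of a statistic $S$. Under the first law $\mathbb E[L_S/L]=1$, so
$$\mathbb P(\log L_S>\log L+s)\le e^{-s}.\tag{9}$$

### B.2 One Shifted Row

Let $\gamma$ be the density of $\mathcal N(0,1/J)$ conditioned on $[-K^{1/4},K^{1/4}]$. Let $\nu$ be the density of $t=\xi+z_0\mathbf 1/\sqrt K$, where $\xi\sim F$ and $z_0\sim\gamma$ are independent. Define
$$A=\log\frac{\nu(t)}{F(t)},\qquad B=\log\frac{\nu(t)}{\sqrt K\rho(t)} .$$

**Lemma 4.** *Fix $\eta>0$. With probability tending to one, the average of $K^r$ independent copies of $A$ is at most $\frac12\log\frac e2+\eta$. Likewise, the average of $K^r$ independent copies of $B$ is at most $-\frac12\log\frac{4\pi e}J+\eta$.*

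*Proof.* Let $\ell(z)=\log[F(t-z\mathbf 1/\sqrt K)/F(t)]$. Then
$$A=\log\int e^{\ell}\gamma,\qquad B=A-\log\int e^{\ell}.$$
Put $W=K^{-1/2}\sum_kU'(\xi_k)$. Taylor's formula and the domination of $U''$ give, uniformly for $z$ in compact sets,
$$\ell(z)=z(W+Jz_0)-Jz^2/2+o_{\mathbb P}(1).$$
Here $W+Jz_0$ converges in law to $V\sim\mathcal N(0,2J)$.

The fraction of $\int e^\ell\gamma$ that comes from $|z|>L$ is the posterior probability of $|z_0|>L$. Its expectation tends to zero as $L\to\infty$, uniformly in $K$. Hence $A$ converges in law to
$$A_\infty=\frac{V^2}{4J}-\frac12\log2,\qquad\text{with}\quad\mathbb EA_\infty=\frac12\log\frac e2 .$$

Apply (9) to the laws $\gamma(z_0)F(t-z_0\mathbf 1/\sqrt K)$ and $\gamma(z_0)F(t)$ of $(z_0,t)$. It shows that $A-\ell(z_0)$ has an exponential upper tail. Also
$$|\ell(z_0)|\le|z_0W|+\frac{z_0^2}{2K}\sum_k\sup_{|s|\le1}|U''(\xi_k+s)| .$$
The right side is uniformly integrable, so $A_+$ is too. The weak law of large numbers for triangular arrays therefore applies to $\max(A,-L')$. Letting $L'\to\infty$ proves the first claim.

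For the second claim, note that $B\le\log\sup\gamma\le C$. Also $B\le A-\log\int_{-L}^Le^\ell$, which converges in law to
$$B_L=A_\infty-\log\int_{-L}^Le^{zV-Jz^2/2}dz .$$
By monotone convergence, as $L\to\infty$,
$$\mathbb EB_L\downarrow\mathbb EA_\infty-1-\tfrac12\log\tfrac{2\pi}J=-\tfrac12\log\tfrac{4\pi e}J .$$
Clip $A-\log\int_{-L}^Le^\ell$ to $[-L',C]$. The result still bounds $B$ from above. Apply the weak law to it, and take $L$ and then $L'$ large. ∎

### B.3 Change of Measure

Let $\pi_*$ be the law of $T_{ij}=\xi_{ij}+(z_i+z'_j)/\sqrt K$, with independent $\xi_{ij}\sim f$ and $z_i,z'_j\sim\gamma$. This law is invariant under transposition. Introduce the intermediate probability density
$$\tilde\pi(T)=\mathbb E_{z'}\prod_if(t_0+\alpha(T_i))\,\rho(T_i-z'/\sqrt K).$$
Put $N=K^r$. We apply (9) twice under $\Pi_*$, to all $K^{r-1}$ tables at once.

First, reveal the column shifts $z'$. Given $z'$, the rows $T_i-z'/\sqrt K$ are i.i.d. with density $\nu$. So, except with probability $e^{-s}$,
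$$\log\frac{\Pi_*}{\tilde\Pi}\le\sum_{\text{rows}}\left[B_i+\tfrac12\log K-\log f(t_0+\alpha(T_i))\right]+s,$$
where the $B_i$ are $N$ independent copies of $B$.

Second, $\tilde\pi/\pi_\to$ is the likelihood ratio between the tables $(\xi_{ij}+z'_j/\sqrt K)$ and $(\xi_{ij})$, observed modulo row functions. The likelihood ratio of the full tables is a product over columns. So, except with probability $e^{-s}$,
$$\log\frac{\tilde\Pi}{\Pi_\to}\le\sum_{\text{columns}}A_j+s,$$
where the $A_j$ are $N$ independent copies of $A$.

All moments of $e^\xi$ are finite, and the shifts are $O(K^{-1/4})$. Hence the maximum of $|\alpha(T_i)|$ over all $N$ rows tends to zero in probability, and $f(t_0+\alpha(T_i))\to M$ uniformly.

Take $s=\sqrt K$ and add the two bounds. By Lemma 4, for each $\eta>0$ and with $\Pi_*$-probability tending to one,
$$\log\frac{\Pi_*}{\Pi_\to}\le N\left[\tfrac12\log K-\tfrac12\log\frac{8\pi}J-\log M+\eta\right]=\frac N2\log\frac K\kappa+\eta N .$$
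By symmetry the same holds for $\Pi_\leftarrow$. Integrating over the intersection of the two events gives
$$\int\min(\Pi_\to,\Pi_\leftarrow)\ge(1-o(1))\,e^{-\eta N}(\kappa/K)^{N/2}.$$
With (8), this proves the lower bound of Theorem 2. ∎

## C UPPER BOUND

We build a statistic that detects column shifts, and use it to separate any two equivalent DAGs. Translating $f$ changes neither the priors nor $\kappa$, so from here on we assume $\mathbb E\xi=0$.

### C.1 Detecting Column Shifts

Let $a$ and $b$ be the vectors of row and column means of a $K\times K$ table of i.i.d. logits. For a unit vector $e$ and a small fixed $\theta>0$, independence gives $\mathbb E\exp(\theta K\langle e,a\rangle)\le C^K$. Using a $\frac12$-net of the sphere with at most $5^K$ points, we obtain
$$\mathbb Ee^{cK\|a\|}\le C^K,\qquad\mathbb Ee^{cK\|b\|}\le C^K.\tag{10}$$

**Lemma 5.** *Fix $\eta>0$. For large $K$ there is a function $\Phi$ of $K\times K$ tables, invariant under adding a function of the row index, with two properties.*

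*(a) If $\xi$ is a table of i.i.d. logits, then $\mathbb Ee^{\Phi(\xi)}\le(\sqrt2+\eta)^K$.*

*(b) If $T$ is any fixed table and $\zeta$ is a vector of i.i.d. logits, then*
$$\mathbb Ee^{-\Phi(T+\mathbf 1\zeta^\top)}\le\left(\frac{M\sqrt{4\pi/J}+\eta}{\sqrt K}\right)^K.$$

*Proof.* Approximate $U'/J$ in $L^2(f)$ by a smooth compactly supported function, then center and rescale it. Since $\mathbb E\psi'(\xi)=\mathbb E[\psi(\xi)U'(\xi)]$, this gives a function $\psi$ such that $\psi,\psi',\psi''$ are bounded, $\mathbb E\psi=0$, $\mathbb E\psi'=1$, and $v=\mathbb E\psi^2$ is as close to $1/J$ as we wish.

Let $h(t)=t^2/(4v)$ on $[-L,L]$, extended by its tangent lines. Then $h$ is Lipschitz and $0\le h(t)\le t^2/(4v)$. For large $L$, the integral $I_h=\int e^{-h}$ is as close to $\sqrt{4\pi v}$ as we wish.

For a table $T$ with row means $a_i$, column means $b_j$ and overall mean $g$, define
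$$\hat y_j=b_j-g+\frac1K\sum_i\psi(T_{ij}-a_i-b_j+g),$$
$$\Phi(T)=\min\Big\{K\log K,\ \min_{t\in\mathbb R}\sum_jh\big(\sqrt K(\hat y_j-t)\big)\Big\}.$$
Adding a row function leaves $\hat y$ unchanged. Adding $\zeta_j$ to each column $j$ adds $\zeta-\bar\zeta$ to $\hat y$.

**Proof of (b).** The function $\Psi(t)=\sum_jh(\sqrt K(\hat y_j(T)+\zeta_j-t))$ is $CK^{3/2}$-Lipschitz. Hence $e^{-\min\Psi}\le CK^{3/2}\int e^{-\Psi(t)}dt$. The integrand is a product of $K$ independent factors. Each factor has expectation at most $MI_h/\sqrt K$, and has integral $I_h/\sqrt K$ over $t$. Use the first bound for $K-1$ factors and the second for the last. This gives
$$\mathbb Ee^{-\Phi}\le K^{-K}+CK^{3/2}(MI_h/\sqrt K)^K,$$
which proves (b).

**Proof of (a).** Let $D_{ij}=\psi'(\xi_{ij})-1$ and $e_{ij}=a_i+b_j-g$. The mean of $e_{ij}$ over $i$ is $b_j$. Taylor's formula therefore gives
$$\hat y_j+g=\frac1K\sum_i\psi(\xi_{ij})+R_j,\qquad R_j=-\frac1K\sum_iD_{ij}e_{ij}+O\Big(\frac1K\sum_ie_{ij}^2\Big).$$
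By Cauchy–Schwarz,
$$\sum_j|R_j|\le\frac{\|D\|_{\rm op}}{\sqrt K}(\|a\|+\|b\|)+C(\|a\|^2+\|b\|^2).$$
Outside an event of probability $e^{-cK\log^2K}$, we have $\|a\|,\|b\|\le\log^2K$ and $\|D\|_{\rm op}\le\sqrt K\log K$. The first two bounds follow from (10). The third follows from Hoeffding's inequality and a net, since $D$ has independent, bounded, centered entries. Because $\Phi\le K\log K$, the exceptional event contributes $o(1)$ to $\mathbb Ee^\Phi$.

On the complementary event, taking $t=-g$ gives
$$\Phi\le\sum_jh(W_j)+C\sqrt K\log^4K,\qquad W_j=K^{-1/2}\sum_i\psi(\xi_{ij}).$$
The $W_j$ are independent and uniformly sub-Gaussian, and $h$ is Lipschitz. By the central limit theorem, $\mathbb Ee^{h(W_j)}\to\mathbb Ee^{h(\mathcal N(0,v))}\le\sqrt2$. This proves (a). ∎

### C.2 Separating Two Graphs

It suffices to give, for each pair $G\ne G'$ in $\mathcal G$, a test whose two error probabilities are at most $((\kappa+\eta)/K)^{K^r/2}$, for any fixed $\eta>0$. We then output the graph that wins all its tests, if there is one.

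Write $\mathrm{fa}(X)=\mathrm{pa}(X)\cup\{X\}$, and let $P_F$ be the marginal of $P$ on a set $F$ of nodes. The factorization of $P$ gives two facts, valid under $\pi_G$ for any DAG $G$.

- **(F1)** If $F=\mathrm{fa}_G(X)$, then $\log P_F$ is the logit array of $X$ plus a function that does not depend on the value of $X$.
- **(F2)** If $F\supseteq\mathrm{fa}_G(X)$, then $\log P_F$ is $\log P(X\mid\mathrm{pa}_G(X))$ plus a function determined by the logits of the other nodes. Indeed, the factor of $X$ comes out of the sum that defines $P_F$.

By (G2), choose a covered edge $X\to Y$ of $G$ that is reversed in $G'$. Choose also a covered edge $X'\to Y'$ of $G'$ that is reversed in $G$. By (G1), both $\mathrm{fa}_G(X)$ and $\mathrm{fa}_{G'}(X')$ have at least $r$ elements.

**Case 1: both have exactly $r$ elements.** Then $\mathrm{pa}_G(X)=\mathrm{pa}(\tau)$, where $\tau$ is the component of $X$. Hence $F=\mathrm{fa}_{G'}(X)$ contains $\mathrm{fa}_G(X)\cup\{Y\}$.

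For each of the $K^{r-1}$ values $u$ of $\mathrm{pa}(\tau)$, let $T_u$ be the table of $\log P_F$ with rows indexed by $Y$ and columns by $X$. Any remaining variables of $F$ are set to 1. Put $\Phi_1=\sum_u\Phi(T_u)$. Define $\Phi_2$ in the same way from $X'$ and $Y'$, with the graphs exchanged.

Under $\pi_G$, (F1) shows that $\Phi_2$ depends only on the logits of $X'$. Different tables use disjoint logits, so Lemma 5(a) gives
$$\mathbb Ee^{\Phi_2}\le(\sqrt2+\eta)^{K^r}.$$
Now condition on the logits of all nodes except $X$. By (F2), each $T_u$ is a fixed table plus i.i.d. column shifts, up to an additive constant. The shifts are independent across $u$. So Lemma 5(b) bounds the conditional expectation of $e^{-\Phi_1}$.

Finally $X\ne X'$. In $G$, the node $X$ has no parent in its own component, whereas $X'$ has the parent $Y'$. Thus $\Phi_2$ is fixed by the conditioning, and
$$\pi_G(\Phi_1\le\Phi_2)\le\mathbb Ee^{\Phi_2-\Phi_1}\le\left[\frac{(\sqrt2+\eta)(M\sqrt{4\pi/J}+\eta)}{\sqrt K}\right]^{K^r}.$$
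The same bound holds for $\pi_{G'}(\Phi_2\le\Phi_1)$. Since $\sqrt2\,M\sqrt{4\pi/J}=\sqrt\kappa$ and $\eta$ is arbitrary, comparing $\Phi_1$ with $\Phi_2$ gives the required test.

**Case 2: one is larger, say $k=|\mathrm{fa}_G(X)|\ge r+1$.** Let $Z$ be the last node of $\mathrm{fa}_G(Y)$ in a topological order of $G'$. Since $Y\to X$ in $G'$, we have $Z\ne Y$.

The node $Z$ is adjacent to every other node of $\mathrm{fa}_G(Y)$. This is clear if $Z=X$. Otherwise $Z$ is a parent of both $X$ and $Y$ in $G$. A second parent of $X$ not adjacent to $Z$ would form a v-structure. That would force $Z\to X$ in $G'$, contradicting the choice of $Z$. It follows that $F=\mathrm{fa}_{G'}(Z)$ contains $\mathrm{fa}_G(Y)$.

Set the variables of $F\setminus\mathrm{fa}_G(Y)$ to 1, and average $\log P_F$ over the values of $Y$. The result is an array indexed by the values of $\mathrm{fa}_G(X)$. Form $\lfloor K/2\rfloor$ disjoint pairs of values of $X$, and take the difference within each pair. If $Z\ne X$, do the same for $Z$. This produces at least $\lfloor K/2\rfloor^k$ contrasts, which involve disjoint entries of the array.

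Under $\pi_{G'}$, apply (F1) to $Z$. The contrasts are independent and centered, with variance $O(1/K)$.

Under $\pi_G$, apply (F2) to $X$ and condition on the other logits. Differencing in $X$ removes its log-normalizer. The contrasts are therefore independent, with densities at most $M$.

Each contrast thus exceeds $K^{-1/4}$ in absolute value with probability $o(1)$ under $G'$, and with conditional probability $1-o(1)$ under $G$. By Hoeffding's inequality, a majority vote errs with probability at most $e^{-cK^{r+1}}$. This is smaller than required, and Theorem 2 is proved. ∎

## D DISTANCE ANALYSIS

Let $A(x)=\log\sum_ye^{s_{y|x}}$ and $\tilde A=A-\bar A$. Centering the rows and columns of $\log P$ gives two identities of Le Priol et al. (2021):
$$s_{y|x}-m(y)=s_{x|y}-n(x),\qquad n=s_X-\tilde A .$$
The array in the first identity has zero row and column sums. Therefore
$$\delta_{\rm anticausal}-\delta_{\rm causal}=K\|n\|^2-K\|m\|^2+\|s_Y\|^2-\|s_X\|^2.\tag{11}$$
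Let $\xi$ be the table of conditional logits, with row means $a$ and column means $b$. Then $m=b-\bar b$ and
$$A(x)-\log K=\log\Big(\tfrac1K\sum_ye^{\xi_{xy}}\Big)-a_x.\tag{12}$$

**The ratio.** Let $\sigma^2=\mathrm{Var}\,\xi$. By the law of large numbers, $\delta_{\rm causal}/K^2$ and $\|s_X\|^2/K$ both tend to $\sigma^2$ in probability. By (12) and a fourth-moment bound, $\max_x|\tilde A(x)|\to0$ in probability, so $\|n\|^2/K\to\sigma^2$ as well.

By (10), $\|m\|=O_{\mathbb P}(1)$. Each entry of $s_Y$ is at most $2\max|\xi_{xy}|=O_{\mathbb P}(\log K)$ in absolute value. So (11) equals $(1+o_{\mathbb P}(1))\sigma^2K^2$, and the ratio tends to 2.

**The upper bound.** Suppose $K\ge4$ and (11) is nonpositive. Since $\|s_X\|^2\le2\|n\|^2+2\|\tilde A\|^2$, we get
$$\|s_X-\tilde A\|=\|n\|\le R:=2\|m\|+2\|\tilde A\|/\sqrt K .$$
The vector $s_X$ is independent of $(\tilde A,R)$. Its density on the mean-zero subspace is
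$$\sqrt K\int\prod_xf(s_x+t)\,dt\le\sqrt K\,M^{K-1}.$$
The unit ball of that subspace has volume at most $(C/K)^{(K-1)/2}$. Hence
$$\mathbb P(\delta_{\rm anticausal}\le\delta_{\rm causal})\le(C/K)^{K/2}\,\mathbb ER^{K-1}.$$

It remains to show that $\mathbb ER^{K-1}\le C^K$. Let $B_x$ be the positive part of the logarithm on the right of (12). The left side of (12) is nonnegative by Jensen's inequality, so $\|\tilde A\|\le\|B\|+\|a\|$. By (10) and $t\le e^{ct}/c$, the $(K-1)$th moments of $\|a\|$ and $\|m\|$ are at most $C^K$.

For $t_1$ large enough, the function $t\mapsto\exp(c\log^2\max(t,t_1))$ is convex and nondecreasing. Jensen's inequality then gives $\mathbb Ee^{cB_x^2}\le C+\mathbb Ee^{c\xi_+^2}\le C$. The $B_x$ are independent, so $\mathbb Ee^{c\|B\|^2}\le C^K$. It follows that $\mathbb E(\|B\|^2/K)^{(K-1)/2}\le C^K$, as required.

**The lower bound.** Consider the rule that chooses the direction with the smaller distance, breaking ties at random. By symmetry, its error is at most $\mathbb P(\delta_{\rm anticausal}\le\delta_{\rm causal})$. Its error is also at least $\varepsilon_K$. Theorem 2 with $r=1$ completes the proof of Theorem 3. ∎
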